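# Spatiotemporal Response Decay and Near-Optimal Distributed LQR without Detectability

Claude

*Autonomous unpublished manuscript*

## Abstract

Size-independent bounds on the communication and memory needed for near-optimal networked linear quadratic regulation (LQR) have relied on uniform detectability. That hypothesis fails for consensus. For locally coupled, uniformly bounded, and uniformly stabilizable plants, we replace it with a quantity defined for every plant: a logarithmic average $\Lambda(s)$ of the singular values below $s$ of the Hautus pencil on the unit circle. This profile bounds the decay of the centralized input and weighted state responses, and the loss per node of local finite-memory controllers. If $\Lambda(s)=O(s^\nu)$, range and memory $O(\varepsilon^{-1/\nu})$ give loss $\varepsilon$. Such a bound holds for every admissible state cost when the state matrix is normal, power bounded, or translation invariant on a torus. Exact localized System Level Synthesis reaches every tolerance with size-independent resources if and only if $\Lambda(s)\to0$ uniformly and one fixed architecture is feasible at bounded cost. For power bounded plants, a matching lower bound determines the exponent for this route. On networks of subexponential growth, exponential light cone decay holds exactly when the pencil is uniformly injective on the circle.

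## 1 Introduction

A controller for a large network can exchange signals only over a limited distance and store them only for a limited time. One would like these limits to depend on the required performance and not on the number of subsystems.

Zhou and Matias [1] recently obtained such a guarantee through System Level Synthesis (SLS). They prove that the centralized LQR responses decay exponentially in time and in distance outside a light cone. They deduce that logarithmic range and memory suffice for a prescribed loss per node. Their decay theorem assumes uniform stabilizability and uniform detectability. Their performance bounds also restrict graph growth, and exact disturbance containment further requires a local deadbeat gain.

Uniform detectability excludes basic network problems. If integrators are penalized only for disagreeing with their neighbors, slowly varying patterns are almost invisible to the cost. The same degeneration occurs in vehicle formations [5, 6]. We therefore ask: *without detectability, which property of the plant decides whether local resources can be independent of network size, and how large must they be?*

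The answer involves the Hautus pencil $H(z)=\operatorname{col}(zI-A,\,Q^{1/2})$. Uniform detectability keeps its singular values away from zero on the unit circle. We show that a logarithmic average of the small singular values is what governs the loss per node.

*Contributions.* We consider families of locally coupled, uniformly bounded, and uniformly stabilizable plants.

First, we bound the space and time tails of the centralized input and weighted state responses with no detectability hypothesis (Theorem 1). We also obtain the light cone bound of [1, Theorem 1] from a strictly weaker condition, which is necessary under subexponential graph growth (Theorem 2).

Second, we construct local controllers for both implementation routes of [1], with loss bounded by the same average (Theorems 3–5). For exact containment, the deadbeat gain is replaced by feasibility of one architecture at bounded cost.

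Third, we prove lower bounds in terms of that average (Theorem 6). These give necessary and sufficient conditions for size-independent resources, both for exact localized SLS and for direct controllers with bounded closed-loop gain (Corollary 1). For consensus on a $D$-dimensional torus with $N$ nodes, the exact localized loss at range and memory $m$ has order $m^{-(D+1)}+(Nm)^{-1}$.

*Related work.* Spatial decay of optimal gains was established for spatially invariant systems in [4]. Shin et al. [2] proved it on finite graphs under uniform stabilizability and detectability. Zhang, Li, and Li [3] allow exponentially decaying couplings, assume $Q\succ0$, and obtain rates that depend on network size. Localized LQR was introduced in [9], and the small gain treatment of SLS residuals is from [7, 8]. We take from [1] the three-parameter architecture, the two routes, and the idea of repairing a residual and then using LQR orthogonality.

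Obtaining locality by polynomial approximation goes back to [10]. Our polynomials are of the kind used to regularize ill-posed equations [11]. For a fixed scalar spectral density, the effect of zeros on prediction from a finite past is classical [13, 14]. Our lower bound adapts the Jensen argument behind Szegő's prediction formula [12], and one step of the upper bound is a form of Berezin's trace inequality [15]. Uniform integrability of logarithms of singular values also appears in non-Hermitian random matrix theory [16]. The main new estimate is Lemma 3, which bounds the cost carried by nearly invisible trajectories through the Hautus pencil, uniformly in dimension.

*Notation.* We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $[a]_+=\max\{a,0\}$, and $\log_+a=[\log a]_+$. The symbol $\oint$ denotes the mean over the unit circle. For $F=\sum_tF[t]z^{-t}$, put $\|F\|_{2,N}^2=N^{-1}\sum_t\|F[t]\|_F^2$, and let $\|F\|_\infty$ be the $\mathcal H_\infty$ norm. A block matrix has radius $r$ if its $(i,j)$ block vanishes when the graph distance $d(i,j)$ exceeds $r$. Positive constants $C,c$ may change between lines. They depend only on the constants in the hypotheses in force, and never on $N$.

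## 2 Networked LQR and its system responses

### 2.1 Plant and cost

Consider a connected undirected graph with $N$ nodes and the stacked dynamics
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(t)\in\mathbb R^n .
$$
The stage cost is $\frac12(x^{\mathsf T}Qx+u^{\mathsf T}Ru)$, with $Q\succeq0$ and $R\succ0$. Set $G=\operatorname{diag}(Q,R)$ and $W=G^{1/2}$.

### 2.2 System level formulation

Let $\mathcal Z=[\,zI-A\ \ -B\,]$. A pair $\Phi=\operatorname{col}(\Phi_x,\Phi_u)\in z^{-1}\mathcal{RH}_\infty$ is *achievable* if $\mathcal Z\Phi=I$. These are the closed-loop maps from $w$ to $(x,u)$ under internally stabilizing linear state feedback [7]. Define
$$
J(\Phi)=\tfrac12\|W\Phi\|_{2,N}^2,\qquad J^\star=\inf_{\Phi\text{ achievable}}J(\Phi).
$$
We call $J(\Phi)-J^\star$ the *loss* of $\Phi$.

Without detectability the infimum need not be attained. For stabilizable $(A,B)$, let $P_\eta$ be the stabilizing Riccati solution for the state cost $Q+\eta I$. As $\eta\downarrow0$, it decreases to a solution $P\succeq0$ of the Riccati equation for $Q$. Put
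$$
\bar R=R+B^{\mathsf T}PB,\qquad K=\bar R^{-1}B^{\mathsf T}PA,\qquad A_K=A-BK .
$$
The *centralized optimal response* is $\Phi^\star[t+1]=\operatorname{col}(A_K^t,-KA_K^t)$, for $t\ge0$. Its state part need not decay. Appendix A.2 shows that $W\Phi^\star$ is nevertheless square summable, and that
$$
J(\Phi)-J^\star=\tfrac12\|W(\Phi-\Phi^\star)\|_{2,N}^2\qquad\text{for every achievable }\Phi. \tag{1}
$$

## 3 Decay of centralized responses without detectability

We keep the locality and stabilizability hypotheses of [1]. Their constants are common to the family of plants.

**Assumption 1 (Local and bounded data).** Each node has between $1$ and $d_{\rm blk}$ states and at most $d_{\rm blk}$ inputs. The matrices $A,B,Q,R$ have integer radius $r_0\ge1$ and norm at most $L\ge1$. Moreover, $R\succeq\gamma I$ with $\gamma\in(0,1]$.

**Assumption 2 (Uniform stabilizability).** There is a gain $K_s$, not necessarily local, with $\|K_s\|\le L$ and $\|A_s^t\|\le L\alpha^t$ for all $t\ge0$. Here $A_s=A-BK_s$ and $\alpha\in(0,1)$.

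In place of a third hypothesis, we measure how much of the dynamics near the unit circle escapes the cost.

**Definition 1 (Hautus profile).** Let $\sigma_1(z)\le\dots\le\sigma_n(z)$ be the singular values of $H(z)=\operatorname{col}(zI-A,Q^{1/2})$. For $s>0$, real $\ell\ge1$, and integer $k\ge1$, set
$$
\Lambda(s)=\frac1N\oint\sum_{l=1}^n\log_+\frac{s}{\sigma_l(z)},\qquad
\mathcal E_k(\ell)=\sum_{j\ge0}e^{-kj}\Lambda(e^j/\ell).
$$

The profile is finite because $\det H^*H$ is a nonzero trigonometric polynomial. It is nondecreasing, and for $a\ge1$,
$$
\Lambda(as)\le\Lambda(s)+d_{\rm blk}\log a,\qquad\text{so}\qquad
\mathcal E_k(\ell)\le2\Lambda(1/\ell)+3d_{\rm blk}e^{-k}. \tag{2}
$$
Thus $\mathcal E_k(\ell)$ is a smoothed version of $\Lambda(1/\ell)$.

Call $(m,k,\ell)$ *admissible* if $m$ is an integer with $m\ge C_0k\ell$. The constant $C_0$ is fixed in Appendix A.4 and depends only on Assumptions 1 and 2.

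**Theorem 1 (Response decay from the Hautus profile).** *Under Assumptions 1 and 2, every admissible $(m,k,\ell)$ satisfies*
$$
\frac1N\sum_{\substack{t\ge0,\ i,j\\ \max\{t,d(i,j)\}>m+r_0}}
\Big(\|(Q\Phi_x^\star[t+1])_{ij}\|_F^2+\|\Phi_u^\star[t+1]_{ij}\|_F^2\Big)
\le C\big(\mathcal E_k(\ell)+e^{-cm}\big).
$$

Appendix A.4 contains the proof. Informally, a singular value of size $1/\ell$ corresponds to a response that extends over about $\ell$ hops and $\ell$ time steps. When there are no small singular values, the decay is exponential and pointwise.

**Theorem 2 (Exact condition for light cone decay).** *Let Assumption 1 hold. Suppose that Assumption 2 holds and that, for some common $\sigma_0>0$,*
$$
\sigma_1(z)\ge\sigma_0\qquad\text{for all }|z|=1. \tag{3}
$$
*Then there are $C<\infty$ and $\rho\in(0,1)$, independent of $N$, such that*
$$
\|\Phi_x^\star[t+1]_{ij}\|+\|\Phi_u^\star[t+1]_{ij}\|\le C\rho^{\,t+[d(i,j)-r_0t]_+/r_0}
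\quad\text{for all }i,j\text{ and }t\ge0. \tag{4}
$$
*Conversely, suppose that the number of nodes at distance $d$ from any node is bounded by a common subexponential function of $d$. If every plant has an optimal achievable response satisfying (4) with common constants, then (3) holds, and so does Assumption 2 after enlarging $L$.*

This is also proved in Appendix A.4. Bound (4) is the conclusion of [1, Theorem 1]. Uniform detectability implies (3), but the plant $A=2I$, $B=R=I$, $Q=0$ satisfies (3) and is not detectable.

The profile can often be bounded when (3) fails.

**Proposition 1 (Checkable profile bounds).** *Let Assumption 1 hold and let $0<s\le1$.*

*(a) Suppose that for some $p\ge1$ there is $L_s$ with*
$$
\|L_s\|\le L,\qquad \|(A-L_sQ^{1/2})^t\|\le L(1+t)^{p-1}\quad(t\ge0). \tag{5}
$$
*Then $\Lambda(s)\le Cs^{1/p}$.*

*(b) Suppose that a similarity with condition number at most $L$ makes $A$ block diagonal, with blocks of size at most $b$. Then $\Lambda(s)\le Cs^{1/b}$.*

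Appendix A.7 gives the proof. We call (5) with $p=1$ *marginal detectability*. It is the detectability condition of [1] at the excluded value $\alpha=1$, and it holds for every $Q$ if $\|A^t\|\le L$. Part (b) also places no further condition on $Q$. It covers every normal $A$, stable or not, with $b=1$. It covers every translation invariant $A$ on a torus with $b=d_{\rm blk}$.

## 4 From response decay to local architectures

### 4.1 Range, footprint, and memory

As in [1], an architecture $\theta=(\kappa,\bar\kappa,T)$ consists of an immediate communication radius $\kappa$, a maximum footprint $\bar\kappa\ge\kappa$, and a memory horizon $T$. A strictly proper pair $\Psi$ fits $\theta$ if $\Psi[t+1]_{ij}=0$ unless
$$
t\le T\qquad\text{and}\qquad d(i,j)\le\min\{\bar\kappa,\kappa+r_0t\}.
$$
Let $\mathcal S_m$ be the set of pairs that fit $(m,m,m)$. They fit every architecture with $\min\{\kappa,T\}\ge m$. If balls of radius $r$ contain $O((1+r)^D)$ nodes, they use $O((1+m)^{D+1})$ filter blocks per node.

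### 4.2 Local approximation of the optimal response

Since $\Phi_x^\star$ need not decay, truncating it can leave a large residual in the SLS equality. We first apply a polynomial filter that preserves the equality, and then truncate.

**Theorem 3 (Local approximation with small residual).** *Under Assumptions 1 and 2, for every admissible $(m,k,\ell)$ there is $\Psi\in\mathcal S_m$ with $\Psi_x[1]=I$ such that*
$$
\|W(\Psi-\Phi^\star)\|_{2,N}^2\le C\big(\mathcal E_k(\ell)+e^{-cm}\big),\qquad
\|\mathcal Z\Psi-I\|_\infty\le\tfrac12e^{-cm}.
$$
*Moreover, $\|W\Psi\|_{2,N}\le C$ and $\|\Psi\|_\infty\le e^{Cm}$.*

The construction is given in Appendix A.4. The residual is exponentially small whatever the profile is. Weak observability therefore affects performance, but not the architecture needed for stability.

## 5 Local realizations and their optimality gaps

### 5.1 Direct implementation by local filters

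A pair $\Psi$ with $\Psi_x[1]=I$ defines the controller
$$
\widehat w=x-(z\Psi_x-I)\widehat w,\qquad u=z\Psi_u\widehat w .
$$
Let $\Delta=\mathcal Z\Psi-I$. If $\Psi$ is stable and $\|\Delta\|_\infty<1$, this controller is internally stabilizing and achieves $\Phi^{\rm cl}=\Psi(I+\Delta)^{-1}$ [7, 8].

**Theorem 4 (Loss of the direct route).** *Under Assumptions 1 and 2, the pair in Theorem 3 gives an internally stabilizing controller with $\|\Phi^{\rm cl}\|_\infty\le2e^{Cm}$ and*
$$
J(\Phi^{\rm cl})-J^\star\le C\big(\mathcal E_k(\ell)+e^{-cm}\big).
$$

### 5.2 Exact localized synthesis

Exact localized SLS confines the closed-loop response itself. Let $J_m^{\rm loc}$ be the infimum of $J$ over achievable pairs in $\mathcal S_m$. Any size-independent guarantee for this route requires the following condition.

**Assumption 3 (One feasible architecture).** There are common constants $m_0,J_0$ such that every plant has an achievable $\Phi^0\in\mathcal S_{m_0}$ with $J(\Phi^0)\le J_0$.

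The response of the deadbeat gain assumed in [1] is one such $\Phi^0$. Assumption 3 requires neither a static gain nor bounds on individual rows or columns.

**Theorem 5 (Loss of the exact route).** *Under Assumptions 1–3, every admissible $(m,k,\ell)$ satisfies*
$$
J^{\rm loc}_{m+m_0+r_0}-J^\star\le C\big(\mathcal E_k(\ell)+(1+J_0)e^{-cm}\big),
$$
*where $C,c$ do not depend on $m_0,J_0$.*

Theorems 4 and 5 are proved in Appendix A.5.

### 5.3 Lower bounds for each plant

The same profile limits what any response with bounded gain or finite duration can achieve.

**Theorem 6 (Converse bounds).** *Under Assumptions 1 and 2, there is $c\in(0,1)$ such that every achievable $\Phi$ satisfies the following.*

*(a) $J(\Phi)-J^\star\ge c\,\Lambda(c/\|\Phi_x\|_\infty)$.*

*(b) If $\Phi_x[t]=0$ for $t>T+1$, then $J(\Phi)-J^\star\ge c\,\Lambda(c^{T+1})$.*

*(c) If $\Phi_x[t]=0$ for $t>T+1$ and the plant is marginally detectable, then $J(\Phi)-J^\star\ge c\,\Lambda\big(c/(T+1)\big)$.*

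Appendix A.6 contains the proof. These bounds apply even to centralized controllers.

### 5.4 When resources are independent of network size

The upper and lower bounds meet at the condition
$$
\lim_{s\downarrow0}\ \sup_{\text{plants}}\Lambda(s)=0. \tag{6}
$$

**Corollary 1 (Characterization and resource laws).** *Consider a family satisfying Assumptions 1 and 2.*

*(a) Condition (6) holds if and only if, for every $\varepsilon>0$, there are $m,\Gamma$ such that each plant has a stabilizing direct controller from $\mathcal S_m$ with loss at most $\varepsilon$ and $\|\Phi_x^{\rm cl}\|_\infty\le\Gamma$.*

*(b) We have $\sup_{\rm plants}(J_m^{\rm loc}-J^\star)\to0$ as $m\to\infty$ if and only if (6) and Assumption 3 hold.*

*(c) Loss $\varepsilon$ is attained with $m=O(\log(1/\varepsilon))$ under (3). It is attained with $m=O(\varepsilon^{-1/\nu})$ if $\Lambda(s)\le Ms^\nu$ on $(0,1]$ for common $M,\nu>0$. Both rates hold for the direct route, and for the exact route under Assumption 3.*

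*(d) For a marginally detectable family satisfying Assumption 3 and any $\nu>0$,*
$$
\sup_{\rm plants}(J_m^{\rm loc}-J^\star)=O(m^{-\nu})
\quad\Longleftrightarrow\quad
\sup_{\rm plants}\Lambda(s)=O(s^\nu).
$$

The proof is also in Appendix A.6. The first rate in (c) contains the resource law of [1]. By Proposition 1, the second gives $m=O(1/\varepsilon)$ for all normal or marginally detectable plants.

## 6 Analytical examples

Consider consensus on a $D$-dimensional torus with equal sides. Here $A=B=R=I$ and $Q$ is the graph Laplacian. Assumptions 1–3 and marginal detectability hold, while (3) fails.

The singular values are $(|z-1|^2+\lambda)^{1/2}$, where $\lambda$ ranges over the eigenvalues of $Q$. Let $s\le1$. Each $\lambda$ contributes at most $Cs$ to $N\Lambda(s)$. It contributes nothing if $\lambda\ge s^2$, and at least $cs$ if $\lambda\le s^2/4$. The number of eigenvalues below $s^2$ has order $1+Ns^D$, so $\Lambda(s)\asymp s^{D+1}+s/N$. Theorem 5 with $k=D+2$ and Theorem 6(c) give
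$$
J_m^{\rm loc}-J^\star\asymp m^{-(D+1)}+\frac1{Nm},\qquad m\ge1,
$$
with constants depending only on $D$.

Theorem 6 concerns gain and memory. The next examples isolate communication. Say that a response has *immediate radius* $\kappa$ if $\Phi_u[1]$ has radius $\kappa$. Both routes satisfy this, and it places no restriction on later taps.

**Proposition 2 (Lower bounds on the communication radius).** *There are families satisfying Assumptions 1–3, on graphs of degree at most three, with the following properties.*

*(a) For each $\nu>1$, one family has $\Lambda(s)\le Ms^\nu$ on $(0,1]$. For every large $\kappa$, it contains a plant on which all achievable responses of immediate radius $\kappa$ have loss at least $c\kappa^{-\nu}$.*

*(b) Another family has arbitrarily large $N$, and all its achievable responses of immediate radius at most $N/2$ have loss at least $9/128$.*

Appendix A.7 gives the constructions. Part (a) shows that, for $\nu>1$, the exponent in Corollary 1(c) cannot be improved for either route, even with unlimited memory. Part (b) shows that detectability cannot be dropped without a substitute.

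## 7 Conclusion

For uniformly stabilizable local plants, the Hautus profile takes over the role of detectability. It recovers logarithmic resources when the pencil has a uniform margin, gives polynomial resources for consensus and related problems, and identifies when exact localization scales.

Some questions remain. We retain uniform stabilizability, which excludes networks whose inputs only redistribute a conserved quantity. Without marginal detectability, our upper and lower memory bounds agree only qualitatively. The radius bounds in Proposition 2 concern particular families, and the best radius for a given plant is still to be determined.

## Appendix A. Supporting lemmas and proofs

Assumptions 1 and 2 are in force unless stated otherwise. Vector spaces are complex.

### A.1 Riccati identities

Comparison with the cost of $K_s$ gives $\|P\|\le C$, and hence $\|K\|\le C$. The Riccati equation gives
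$$
x^*Qx+u^*Ru=x^*Px-(Ax+Bu)^*P(Ax+Bu)+(u+Kx)^*\bar R(u+Kx). \tag{7}
$$
Sum (7) along a square summable trajectory. Twice its cost is at least $x_0^*Px_0$, and the gains associated with $P_\eta$ approach this value. Thus $2NJ^\star=\operatorname{tr}P$, and every achievable $\Phi$ satisfies
$$
J(\Phi)-J^\star=\tfrac12\|\bar R^{1/2}U\|_{2,N}^2,\qquad U:=\Phi_u+K\Phi_x. \tag{8}
$$
Identity (8) needs only stabilizability of the individual plant. The same summation shows that any stabilizing Riccati solution equals $P$.

**Lemma 1 (Comparison of pencils).** *For every vector $\xi$,*

*(a) $\|(zI-A_K)\xi\|\le C\|H(z)\xi\|$ if $|z|=1$;*

*(b) $\|H(z)\xi\|\le C\|(zI-A_K)\xi\|$ if $1\le|z|\le\alpha^{-1/2}$.*

*Proof.* (a) Put $e=(zI-A)\xi$ and $x'=(zI-A_s)^{-1}e$, so that $\|x'\|\le C\|e\|$. The vectors $x=\xi-x'$ and $u=K_sx'$ satisfy $Ax+Bu=zx$. By (7),
$$
\gamma\|u+Kx\|^2\le x^*Qx+u^*Ru\le C\|H(z)\xi\|^2 .
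$$
Hence $\|K\xi\|\le C\|H(z)\xi\|$. Now use $(zI-A_K)\xi=e+BK\xi$.

(b) Put $e=(zI-A_K)\xi$ and $a^2=\xi^*(Q+K^{\mathsf T}RK)\xi$. By (7) and $|z|\ge1$,
$$
a^2=\xi^*P\xi-(z\xi-e)^*P(z\xi-e)\le2|z|\,\|P\xi\|\,\|e\|.
$$
The identities $P=Q+A^{\mathsf T}PA_K$ and $B^{\mathsf T}PA_K=RK$ give
$$
(I-zA_s^{\mathsf T})P\xi=Q\xi+K_s^{\mathsf T}RK\xi-A_s^{\mathsf T}Pe .
$$
Since $\|(I-zA_s^{\mathsf T})^{-1}\|\le L/(1-\sqrt\alpha)$, we get $\|P\xi\|\le C(a+\|e\|)$, and so $a\le C\|e\|$. Finally, $(zI-A)\xi=e-BK\xi$. ∎

### A.2 Operators on trajectories

For square summable $y=(x_t,u_t)_{t\ge0}$, define
$$
(\mathsf Zy)_0=x_0,\qquad(\mathsf Zy)_{t+1}=x_{t+1}-Ax_t-Bu_t .
$$
Let $\mathsf E\xi=(\xi,0,0,\dots)$, and let $G,W$ act at each time. We identify a response $\Phi$ with the operator $Y$ whose blocks are $Y_t=\Phi[t+1]$. The SLS equality becomes $\mathsf ZY=\mathsf E$.

As in [1, 2], the feedback $u=-K_sx$ gives a uniformly bounded right inverse of $\mathsf Z$. Hence $cI\preceq\mathsf{ZZ}^*\preceq CI$. Define
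$$
\mathsf R=\mathsf Z^*(\mathsf{ZZ}^*)^{-1},\quad \Pi=I-\mathsf{RZ},\quad Y^0=\mathsf{RE},\quad
\mathsf T=\Pi G\Pi,\quad \mathsf M=W\Pi W .
$$
Here $\Pi$ is the orthogonal projection onto $\mathscr K=\ker\mathsf Z$. Both $\mathsf T$ and $\mathsf M$ have spectrum in $[0,L]$.

*Orthogonality.* The square summable solutions of $\mathsf ZY=\mathsf E$ differ from $Y^0$ by columns in $\mathscr K$, and $\ker\mathsf M=(W\mathscr K)^\perp$. Put $V^\star=\mathbf 1_{\{0\}}(\mathsf M)WY^0$. Every such solution satisfies
$$
\|WY\|_F^2=\|V^\star\|_F^2+\|WY-V^\star\|_F^2,
$$
and the last term has infimum zero. By Appendix A.1, $\|V^\star\|_F^2=\operatorname{tr}P$, and the responses $Y_\eta$ associated with $P_\eta$ satisfy $WY_\eta\to V^\star$. They also converge to $\Phi^\star$ at each time. Therefore
$$
W\Phi^\star=\mathbf 1_{\{0\}}(\mathsf M)WY^0, \tag{9}
$$
which proves (1).

*Locality.* Say that an operator has *range* $j$ if it couples only coordinates at most $j$ time steps and $j$ hops apart. For $a>0$, put
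$$
\|X\|_a=\inf\Big\{\sum_{j\ge0}e^{aj}\|X_j\|:\ X=\sum_{j\ge0}X_j,\ X_j\text{ has range }j\Big\}.
$$
This norm is submultiplicative. For a fixed large $b$, the operator $I-\mathsf{ZZ}^*/b$ has range $2r_0$ and norm at most $1-c$. Its Neumann series thus converges in $\|\cdot\|_a$ for a fixed small $a>0$. With this $a$,
$$
\|\mathsf R\|_a+\|\Pi\|_a+\|G\|_a+\|\mathsf T\|_a\le C,\qquad \|Y_t^0\|\le Ce^{-at}. \tag{10}
$$

*Frequency bound.* Let $\hat y=\sum_ty_tz^{-t}$ and $\bar\sigma=1+2L$, so that $\|H(z)\|\le\bar\sigma$ on the circle. For $y\in\mathscr K$ we have $(zI-A)\hat x=B\hat u$. Parseval's identity then gives
$$
\langle y,Gy\rangle\ge\oint\hat y^*\Omega\hat y,\qquad
\Omega(z):=\frac{\gamma}{L^2+\bar\sigma^2}\operatorname{diag}\big(H(z)^*H(z),\ \bar\sigma^2I\big). \tag{11}
$$

### A.3 The cost carried by small eigenvalues

**Lemma 2 (Compression inequality).** *Let $X\succ0$ act on a finite dimensional space. Let $\mathsf P$ be an orthogonal projection, and let $X'$ be the compression of $X$ to $\ker\mathsf P$. Then*
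$$
\operatorname{tr}\big(\mathsf P\,[I-X^{-1}]_+\big)\le\operatorname{tr}\log_+X-\operatorname{tr}\log_+X'.
$$

*Proof.* Let $\hat X=\max\{X,I\}$ in the sense of functional calculus, and let $\hat X'$ be its compression to $\ker\mathsf P$. Then $\hat X'\succeq X'$ and $\hat X'\succeq I$. Comparing ordered eigenvalues gives $\log\det\hat X'\ge\operatorname{tr}\log_+X'$.

Let $Z$ be the compression of $\hat X^{-1}$ to the range of $\mathsf P$. The Schur complement formula gives
$$
\log\det\hat X-\log\det\hat X'=-\log\det Z\ge\operatorname{tr}(I-Z).
$$
It remains to note that $\log\det\hat X=\operatorname{tr}\log_+X$ and $I-\hat X^{-1}=[I-X^{-1}]_+$. ∎

Define a measure on $(0,L]$ by $\mu(I)=\|\mathbf 1_I(\mathsf M)WY^0\|_F^2$.

**Lemma 3 (Spectral mass and the Hautus profile).** *There is $C_1\ge1$ such that $\mu((0,s^2])\le C_1N\Lambda(C_1s)$ for all $s>0$.*

*Proof.* Fix $\delta=2s^2$, and let $\psi(\lambda)=\log_+(\delta/\lambda)$. This function is convex and nonincreasing.

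*Finite sections.* For $y\in\mathscr K$, put $v=u+K_sx$. Then
$$
\hat x=(zI-A_s)^{-1}B\hat v,\qquad \hat u=\hat v-K_s\hat x,
$$
so $y\mapsto v$ is an isomorphism of $\mathscr K$ onto $\ell_2$, with uniform bounds in both directions. Let $\mathscr K_h$ consist of the trajectories with $v_t=0$ for $t\ge h$. These finite dimensional spaces increase to a dense subspace of $\mathscr K$. Their orthogonal projections $\Pi_h$ therefore converge strongly to $\Pi$.

Choose an orthonormal eigenbasis $(y^l)$ for the compression of $G$ to $\mathscr K_h$, with eigenvalues $\lambda_l$. These are positive, since $u=0$ forces $y=0$ in $\mathscr K$. Set $F_h=\sum_l\psi(\lambda_l)$.

*Linear growth of $F_h$.* For $y\in\mathscr K_h$ and $|z|=1$, Cauchy–Schwarz gives $\|\hat y(z)\|^2\le Ch\|y\|^2$. Equivalently, $\sum_l\hat y^l(z)\hat y^l(z)^*\preceq ChI$. By (11) and Jensen's inequality for spectral measures,
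$$
F_h\le\sum_l\oint(\hat y^l)^*\psi(\Omega)\hat y^l\le Ch\oint\operatorname{tr}\psi(\Omega)\le ChN\Lambda(Cs). \tag{12}
$$
In the last step, the input block of $\Omega$ contributes at most $d_{\rm blk}$ times as much as the state block. This is because $\sigma_l(z)\le\bar\sigma$ and there are at most $d_{\rm blk}n$ inputs.

*Increments of $F_h$.* Let $\mathsf M_h=W\Pi_hW$. On its range $\mathscr F_h=W\mathscr K_h$, it has eigenvalues $\lambda_l$. The operator $X_h=\delta\mathsf M_h^{-1}$ on $\mathscr F_h$ satisfies
$$
\operatorname{tr}\log_+X_h=F_h,\qquad\langle Wy,X_hWy\rangle=\delta\|y\|^2\quad(y\in\mathscr K_h).
$$
The delay $S^t$ by $t$ steps maps $\mathscr K_h$ isometrically into $\mathscr K_{h+t}$ and commutes with $W$. Hence the compression of $X_{h+t}$ to $S^t\mathscr F_h$ is unitarily equivalent to $X_h$.

Let $\mathsf P$ project onto $\mathscr F_{h+t}\ominus S^t\mathscr F_h$, and let $\mathsf D_t$ project onto times $0,\dots,t-1$. Since $\mathsf D_t$ vanishes on $S^t\mathscr F_h$, its compression to $\mathscr F_{h+t}$ is at most $\mathsf P$. Define $\varphi(\lambda)=[1-\lambda/\delta]_+$ for $\lambda>0$, and $\varphi(0)=0$. Lemma 2 gives
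$$
\operatorname{tr}\big(\mathsf D_t\varphi(\mathsf M_{h+t})\big)\le F_{h+t}-F_h .
$$

*Passage to the limit.* The operators $\mathsf M_h$ are uniformly bounded and converge strongly to $\mathsf M$. The function $\varphi$ is an increasing limit of nonnegative continuous functions, and $\mathsf D_t$ has finite rank. Therefore
$$
\operatorname{tr}\big(\mathsf D_t\varphi(\mathsf M)\big)\le\liminf_{h\to\infty}(F_{h+t}-F_h)\le CtN\Lambda(Cs).
$$
The second inequality holds because larger increments would eventually violate (12).

The projection $E=\mathbf 1_{(0,s^2]}(\mathsf M)$ satisfies $E\preceq2\varphi(\mathsf M)$. Hence $\|E\mathsf D_t\|_F^2\le CtN\Lambda(Cs)$. Splitting $WY^0$ by time and using (10), we obtain
$$
\|EWY^0\|_F\le\sum_{t\ge0}\|E\mathsf D_{t+1}\|_F\,\|WY_t^0\|
\le C\sqrt{N\Lambda(Cs)}\sum_{t\ge0}\sqrt{t+1}\,e^{-at}.
$$
Squaring proves the lemma. ∎

### A.4 Polynomial filters and response decay

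*Proof of Theorem 3.*

*The polynomial.* Let $h=\lceil eC_1\sqrt L\,\ell\rceil$. Define the polynomial $q$ of degree $h$ by
$$
q(L\sin^2\phi)=\frac1{2h+1}\sum_{j=-h}^he^{2\mathrm ij\phi}=\frac{\sin((2h+1)\phi)}{(2h+1)\sin\phi}.
$$
Put $f=q^k$ and $g(\lambda)=(1-f(\lambda))/\lambda$. Since $f(0)=1$, $g$ is a polynomial. On $(0,L]$,
$$
|f(\lambda)|\le\min\big\{1,\ (eC_1\ell\sqrt\lambda)^{-k}\big\}. \tag{13}
$$
Define
$$
X=(I-g(\mathsf T)\Pi G)\mathsf R,\qquad Y=X\mathsf E .
$$
The columns of $Y-Y^0$ lie in $\mathscr K$, so $\mathsf ZY=\mathsf E$.

*Cost.* Since $Wg(\mathsf T)\Pi W=\mathsf Mg(\mathsf M)$, we have $WY=f(\mathsf M)WY^0$. In particular, $\|WY\|_F^2\le CN$. Split the spectrum into the set $C_1\ell\sqrt\lambda\le1$ and the sets $e^{j-1}<C_1\ell\sqrt\lambda\le e^j$ for $j\ge1$. By (9), (13), and Lemma 3,
$$
\|W(Y-\Phi^\star)\|_F^2=\int f^2\,d\mu\le C_1N\sum_{j\ge0}e^{-2kj}\Lambda(e^j/\ell)\le C_1N\mathcal E_k(\ell). \tag{14}
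$$

*Truncation.* Fix a constant $\omega\ge\max\{1,\|\mathsf T\|_a\}$. All roots of $q$ are positive, so the coefficients of $f$ alternate in sign. Hence $\|g(\mathsf T)\|_a\le f(-\omega)$. Taking $\phi$ imaginary in the definition of $q$ gives $f(-\omega)\le e^{Ckh}$. With (10), this yields $\|X\|_a\le e^{Ck\ell}$.

Choose a decomposition $X=\sum_jX_j$ within a factor two of this bound. Taking real parts, we may assume that the $X_j$ are real. Set $\Psi=\sum_{j\le m}X_j\mathsf E$, which lies in $\mathcal S_m$. Since $X_j\mathsf E$ has at most $j+1$ nonzero time blocks,
$$
\sum_t\|Y_t-\Psi_t\|\le\sum_{j>m}(j+1)\|X_j\|\le Ce^{Ck\ell-am/2}.
$$
The initial state block of $Y$ is $I$. Replace that block of $\Psi$ by $I$, which keeps $\Psi$ in $\mathcal S_m$ and cannot increase the sum. Now fix $C_0$ so large that $m\ge C_0k\ell$ implies
$$
\sum_t\|Y_t-\Psi_t\|\le\frac{e^{-am/4}}{2(1+2L)}. \tag{15}
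$$
The residual bound follows from $\mathcal Z\Psi-I=\mathcal Z(\Psi-Y)$. The two bounds in $\|\cdot\|_{2,N}$ follow from those for $Y$, from (15), and from $n\le d_{\rm blk}N$. Finally, $\|\Psi\|_\infty\le1+\sum_j(j+1)\|X_j\|\le e^{Cm}$. ∎

*Proof of Theorem 1.* The blocks of $Q\Psi_x$ and $\Psi_u$ vanish on the summation set. The left side is therefore at most $(L+\gamma^{-1})\|W(\Psi-\Phi^\star)\|_{2,N}^2$. Apply Theorem 3. ∎

*Proof of Theorem 2.* By (3) and (11), $\mathsf T\succeq cI$ on $\mathscr K$. Hence $W\mathscr K$ is closed and the minimum is attained by a square summable solution. By (9), that solution has the same inputs as $\Phi^\star$, so it equals $\Phi^\star$. Optimality gives $\Pi G\Phi^\star=0$, that is, $\Pi GY^0=\mathsf T(Y^0-\Phi^\star)$. Consequently,
$$
\|Y^0-\Phi^\star\|\le C,\qquad Y-\Phi^\star=f(\mathsf T)(Y^0-\Phi^\star).
$$
For a sufficiently large constant $\ell$, (13) gives $\|Y-\Phi^\star\|\le Ce^{-k}$. Take $k=\lfloor m/(C_0\ell)\rfloor$ and use (15). For all large $m$, the operator $\Phi^\star$ is then within $Ce^{-cm}$ of $\mathcal S_m$ in operator norm. Each block with $\max\{t,d(i,j)\}>m$ is thus at most $Ce^{-cm}$. Since $\|\Phi^\star\|\le C$ and the exponent in (4) equals $\max\{t,d(i,j)/r_0\}$, this proves (4).

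For the converse, each plant is stabilizable because it has an achievable response. By (8), its optimal response has $U=0$ and hence equals $\Phi^\star$. The right side of (4) is at most $C\rho^{t/2}\rho^{d(i,j)/(2r_0)}$. Subexponential growth and the Schur test give $\|A_K^t\|\le C\rho^{t/2}$ and $\|K\|\le C$. This is Assumption 2 with $K_s=K$. It also gives $\|(zI-A_K)^{-1}\|\le C$ on the circle, so Lemma 1(a) yields (3). ∎

### A.5 Cost gaps of the two routes

*Proof of Theorem 4.* We have $\|(I+\Delta)^{-1}\|_\infty\le2$, which gives stability and the gain bound. Since $\Phi^{\rm cl}-\Psi=-\Psi\Delta(I+\Delta)^{-1}$,
$$
\|W(\Phi^{\rm cl}-\Psi)\|_{2,N}\le2\|W\Psi\|_{2,N}\|\Delta\|_\infty\le Ce^{-cm}.
$$
Combine this with Theorem 3 and (1). ∎

*Proof of Theorem 5.* Put $\Phi=\Psi-\Phi^0\Delta$. Then $\mathcal Z\Phi=I+\Delta-\Delta=I$. The residual $\Delta$ has radius $m+r_0$ and degree at most $m+1$ in $z^{-1}$. Hence $\Phi\in\mathcal S_{m+m_0+r_0}$. Moreover, $\|W\Phi^0\Delta\|_{2,N}^2\le2J_0\|\Delta\|_\infty^2$. Theorem 3 and (1) complete the proof. ∎

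### A.6 Lower bounds and the resource law

**Lemma 4 (Determinant bound).** *Let $\Phi$ be achievable, with $U$ as in (8). Suppose that $\Phi_x=\Phi_1+\Phi_2$ on the unit circle, where*
$$
\|\Phi_1(z)\|\le\Gamma,\qquad\oint\|\Phi_2\|_F^2\le\Gamma^2\oint\|BU\|_F^2 .
$$
*Then $J(\Phi)-J^\star\ge c\Lambda(c/\Gamma)$.*

*Proof.* The SLS equality gives
$$
V:=(zI-A_K)\Phi_x=I+BU. \tag{16}
$$
The function $\det V$ is analytic on $|z|\ge1$ and equals $1$ at infinity. Jensen's formula gives $\oint\log|\det V|\ge0$. Since $U$ is strictly proper, the function $\chi=\|V\|_F^2-n-\log|\det V|^2$ satisfies
$$
\oint\chi\le\oint\|BU\|_F^2 .
$$

Fix $z$ on the circle with $\det V\ne0$, which excludes finitely many points. Take a singular value decomposition $zI-A_K=\sum_l\tau_la_lb_l^*$. Put
$$
\rho_l=\|a_l^*V\|^2,\qquad\beta_l=\|b_l^*\Phi_2\|^2/\Gamma^2 .
$$
By (16), $\rho_l\le2\tau_l^2\Gamma^2(1+\beta_l)$. Hadamard's inequality and $\rho-1-\log\rho\ge\log_+(1/(e\rho))$ give
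$$
\chi\ge\sum_l(\rho_l-1-\log\rho_l)\ge\sum_l\log_+\frac1{2e\Gamma^2\tau_l^2}-\frac{\|\Phi_2\|_F^2}{\Gamma^2}.
$$
With the $\tau_l$ in increasing order, Lemma 1(a) gives $\tau_l\le C\sigma_l(z)$. Integrating and using (8), we obtain
$$
2N\Lambda(c/\Gamma)\le2\oint\|BU\|_F^2\le\frac{4L^2N}{\gamma}\,\big(J(\Phi)-J^\star\big).\qquad∎
$$

*Proof of Theorem 6.* For (a), take $\Phi_2=0$ in Lemma 4.

For (b) and (c), suppose that $\|(zI-A_K)^{-1}\|\le\beta$ on a circle $|z|=\varrho>1$. The Poisson kernel $\mathcal P(\zeta)=\sum_{j\in\mathbb Z}\varrho^{-|j|}\zeta^j$ is nonnegative and has mean one. Define
$$
(\mathcal AF)(z)=\varrho^{T+1}\oint F(\varrho\zeta z)\,\zeta^{T+1}\mathcal P(\zeta),\qquad|z|=1,
$$
where the mean is over $\zeta$. Direct calculation gives $\mathcal Az^{-t}=z^{-t}$ for $t\le T+1$. Hence $\Phi_x=\mathcal A\Phi_x$. By (16), $\Phi_x=\Phi_1+\Phi_2$ with
$$
\Phi_1=\mathcal A\big[(zI-A_K)^{-1}\big],\qquad\Phi_2=\mathcal A\big[(zI-A_K)^{-1}BU\big].
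$$
The mean square of $BU$ on $|z|=\varrho$ is at most its mean square on the unit circle. By Minkowski's inequality, Lemma 4 applies with $\Gamma=\beta\varrho^{T+1}$.

For (b), take $\varrho=\|A_K\|+2$ and $\beta=1$.

For (c), let $F=A-L_sQ^{1/2}$. Power boundedness gives $\|(zI-F)^{-1}\|\le L/(|z|-1)$ for $|z|>1$. Also,
$$
\|(zI-F)\xi\|\le(1+L)\|H(z)\xi\|. \tag{17}
$$
Lemma 1(b) now gives $\|(zI-A_K)^{-1}\|\le C/(|z|-1)$ for $1<|z|\le\alpha^{-1/2}$. The choice $\varrho=\alpha^{-1/(2T+2)}$ yields $\Gamma\le C(T+1)$. ∎

*Proof of Corollary 1.* Under (6), inequality (2) makes $\mathcal E_k(\ell)$ uniformly small for large $k,\ell$. Theorems 4 and 5 then give sufficiency in (a) and (b). Theorem 6(a) and (b) give the necessity of (6). Assumption 3 is necessary in (b) because $J^\star\le C$.

Under (3), take $\ell=\max\{1,1/\sigma_0\}$. Then $\Lambda(1/\ell)=0$ and $\mathcal E_k(\ell)\le Ce^{-k}$. If instead $\Lambda(s)\le Ms^\nu$ on $(0,1]$, then (2) gives $\Lambda(s)\le Cs^\nu$ for all $s>0$. Any fixed integer $k>\nu$ then gives $\mathcal E_k(\ell)\le C\ell^{-\nu}$. This proves (c). Part (d) follows from (c) and Theorem 6(c). ∎

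### A.7 Profile bounds and radius examples

*Proof of Proposition 1.* For a square matrix $F$ and $X=zI-F$, we have
$$
2\sum_l\log_+\frac s{\sigma_l(X)}\le\log\det(X^*X+s^2I)-\log|\det X|^2. \tag{18}
$$
By the scaling inequality in (2), fixed factors in $s$ affect only the constants below.

(a) By (17), it suffices to bound the mean of (18) for $F=A-L_sQ^{1/2}$. This matrix has spectral radius at most one. Hence the mean of $\log|\det X|^2$ on $|z|=\varrho\ge1$ is $2n\log\varrho$.

By the Cauchy–Binet formula, $\det(X^*X+s^2I)$ is a sum of squared moduli of polynomials in $z$. Its logarithm is therefore subharmonic, and its circular means increase with the radius. Using $\log\det(I+Z)\le\operatorname{tr}Z$ on $|z|=\varrho\in(1,2]$, the mean of (18) on the unit circle is at most
$$
2n\log\varrho+s^2\sum_{t\ge0}\varrho^{-2t-2}\|F^t\|_F^2\le Cn\big((\varrho-1)+s^2(\varrho-1)^{1-2p}\big).
$$
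Choose $\varrho=1+s^{1/p}$.

(b) We have $\sigma_l(z)\ge\sigma_l(zI-A)$, and the similarity changes singular values by a factor at most $L$. It thus suffices to treat one block $F$, of size $b'\le b$ and norm at most $L^2$. Let $\lambda_j$ be its eigenvalues. Then (18) is at most
$$
\log\Big(1+\frac{Cs^2}{|\det X|^2}\Big)\le\sum_{j=1}^{b'}\log\Big(1+\frac{Cs^{2/b'}}{|z-\lambda_j|^2}\Big).
$$
If $\phi\in[-\pi,\pi]$ is the angle between $z$ and $\lambda_j$, then $|z-\lambda_j|\ge|\phi|/\pi$. Since $\int_{\mathbb R}\log(1+a^2/\phi^2)\,d\phi=2\pi a$, each term has mean at most $Cs^{1/b'}\le Cs^{1/b}$. Sum over the blocks. ∎

*Proof of Proposition 2.* In both families, $B=R=I$ and $A$ has radius one. The gain $K_s=A$ verifies Assumptions 2 and 3. Since $U[1]=\Phi_u[1]+K$, identity (8) shows that a response of immediate radius $\kappa$ satisfies
$$
J(\Phi)-J^\star\ge\frac1{2N}\sum_{d(i,j)>\kappa}|K_{ij}|^2. \tag{19}
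$$

(a) Let $h=4(\kappa+1)$, and let $p$ be the least integer with $\beta:=(4^p-1)/3\ge h^2$. Take $h$ paths with nodes $(i,l)$, where $i\in\mathbb Z_h$ and $0\le l\le p$. Join layer $p$ into a cycle, with Laplacian $L_{\rm cyc}$. Let $A$ move each state to the next layer with gain $2$ and annihilate layer $p$. Let $Q$ equal $L_{\rm cyc}$ on layer $p$ and zero elsewhere.

The plant decouples into Fourier modes indexed by integers $-h/2<\xi\le h/2$. The corresponding Laplacian eigenvalue is $\lambda=4\sin^2(\pi\xi/h)\ge16\xi^2/h^2$. In each mode, the stabilizing Riccati solution is diagonal, with
$$
P_p=\lambda,\qquad P_l=\frac{4P_{l+1}}{1+P_{l+1}},\qquad P_0=\frac{4^p\lambda}{1+\beta\lambda}.
$$
The gain from layer $0$ to layer $1$ is $P_0/2$. In node coordinates it equals
$$
\frac{4^p}{2\beta}\big(I-(I+\beta L_{\rm cyc})^{-1}\big).
$$
The inverse differs from $\mathbf 1\mathbf 1^{\mathsf T}/h$ by a matrix of squared Frobenius norm at most $2\sum_{\xi\ge1}(16\xi^2)^{-2}<1/100$. At least half of all index pairs have cycle distance greater than $\kappa$. On these pairs, the inverse has Frobenius norm at least $1/\sqrt2-1/10$. Thus (19) gives loss at least $c/N$.

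To bound $\Lambda$, fix a mode and $|z|=1$, and put $e=(zI-A)x$. If $x_p=0$, then $\|e\|\ge\|x\|$. So at most one singular value in the mode is below $1$. Solving the recursion backward gives $\|x\|\le C(\|e\|+|x_p|)$. Solving it forward gives $|x_p|\le C2^p\|e\|\le Ch\|e\|$. Also, $\sqrt\lambda\,|x_p|\le\|H(z)x\|$. The smallest singular value is therefore at least $c(1+|\xi|)/h$. For $s\le1$,
$$
N\Lambda(s)\le\sum_\xi\log_+\frac{Chs}{1+|\xi|}\le C'(hs)^\nu,
$$
because the sum is $O(hs)$ and vanishes when $Chs\le1$.

Finally, attach to one node of layer $0$ a path of uncoupled nodes with $A=Q=0$, so that $N=\lceil h^\nu\rceil$. This is possible for large $h$ because $\nu>1$. The added singular values all equal $1$. Hence $\Lambda(s)\le C's^\nu$, and the loss is at least $c\kappa^{-\nu}$.

(b) Let $N=2h$ with $h\ge4$ even. Take the path $1,\dots,2h$ with the extra edge $(2h,h+1)$. Set $Q=0$, $Ae_i=2e_{i+1}$ for $i<2h$, and $Ae_{2h}=2e_{h+1}$.

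Let $E=[\,I_h\ \ I_h\,]$ and $\Pi_0=E^{\mathsf T}E/2$. Then $EA=2SE$, where $S$ is the cyclic shift of order $h$. It follows that $P=3\Pi_0$ solves the Riccati equation, with $K=\frac34\Pi_0A$. This solution is stabilizing, because $EA_K=\frac12SE$ and $A_K$ is nilpotent on $\ker E$.

For $1\le j\le h/2$, we have $K_{h+j+1,\,j}=3/4$ and $d(h+j+1,j)=h+1$. For $\kappa\le h$, inequality (19) gives loss at least
$$
\frac1{4h}\cdot\frac h2\cdot\frac9{16}=\frac9{128}.\qquad∎
$$
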